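# Square-root hypothesis assignment for rate-preserving cooperative estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In partial likelihood averaging, each of $m$ hypotheses is tracked by its own sub-network of sensors. We ask how small these sub-networks can be if, whichever hypothesis is true, every false one must be rejected at the rate of the full network, up to a factor $1\pm\varepsilon$. We assume that the observation models are known offline, and we let agents average precomputed local scores in place of log-likelihoods. We prove three results. First, if likelihood ratios are bounded by $\kappa$, then $O(\kappa\varepsilon^{-1}\sqrt m\log^{12}m)$ agents per hypothesis suffice, however many sensors there are. In contrast, one sensor set shared by all hypotheses may need $m-1$ members. Second, for fixed $\kappa\ge4$ and all $\varepsilon\le1/2$, some networks need $\Omega(\min\{m,\sqrt m/\varepsilon\})$ agents per hypothesis, which settles the worst case up to logarithmic factors. Third, if in addition each sensor has only two possible output laws, then $O(\kappa^2\varepsilon^{-2}\log^{13}m)$ agents suffice. These counts exclude relays, which cost at most a factor equal to the diameter of the communication graph.**

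## I. Introduction

In log-linear distributed learning, each of $n$ agents stores and transmits one number for each of $m$ hypotheses. Paritosh, Atanasov and Martínez [1] proposed to cut this cost by giving every hypothesis its own connected group of agents and averaging only within that group. In their simulations, agents tracking a third of the hypotheses learned about as fast as agents tracking all of them. This raises the question of how far the groups can shrink before the learning rates must change.

*Literature review:* When all agents track all hypotheses, false beliefs decay exponentially, at rates given by network averages of KL divergences [2], [3]. Partial sharing rules shorten the messages [4], [5], but their agents still update a belief on every hypothesis.

Sensor selection chooses one subset of sensors for the whole task [6], [7]. Sparsification gives guarantees for such a subset after reweighting. For scalar Gaussian sensors with hypothesis-independent variances, [8] preserves all pairwise rates with $O(m/\varepsilon^2)$ sensors, and [9] treats more general losses. No shared subset can beat $m-1$ in the worst case (Section V). Distance sketches can use only a logarithmic number of bits per point [10], but their decoders are not sums of functions of individual sensor readings, as averaging requires.

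Our proofs draw on three known tools: sampling by squared magnitudes [11] and leverage scores [12], Cohen's least-element lists [13], and Whitney-type gluing through random partitions, as developed by Lee and Naor [14].

*Statement of Contributions:* For known models with bounded likelihood ratios, we show that hypothesis-dependent groups break the linear barrier of shared selection. At fixed $\kappa$ and $\varepsilon$, about $\sqrt m$ agents per hypothesis, not counting relays, reproduce all $m(m-1)$ rates. The same holds for Gaussian shift models. The bound does not depend on $n$ or on the ratio between the largest and smallest rates. For bounded ratios we prove a lower bound, valid for arbitrary local scores, that matches in $m$ and $\varepsilon$ up to logarithms. We also show that the square root disappears for sensors with two output laws, such as in-range/out-of-range detectors.

## II. Problem Formulation

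Let $\mathcal N=\{1,\dots,n\}$ be the agents of a connected undirected graph $\mathcal G$, and let $\Theta=\{1,\dots,m\}$ with $m\ge2$. Under hypothesis $a$, the observation vectors $z_t=(z_{i,t})_{i\in\mathcal N}$ are i.i.d. in time, and $z_{i,t}$ has density $\mathrm{pz}_i(\cdot|a)$. Observations of different agents may be dependent. The true hypothesis lies in $\Theta$. As in the assignment stage of [1], all densities are available offline.

If $a$ is true, the full network with doubly stochastic weights rejects $b$ at the almost-sure rate [2, Theorem 1]
$$R(a,b)=\frac1n\sum_{i=1}^n \mathrm{D_{KL}}\big(\mathrm{pz}_i(\cdot|a)\,\|\,\mathrm{pz}_i(\cdot|b)\big).$$

**Assumption 1** (Identifiability). $R(a,b)>0$ whenever $a\ne b$.

**Assumption 2** (Regularity). One of the following holds.

- (A) $\mathrm{pz}_i(z|a)\le\kappa\,\mathrm{pz}_i(z|b)$ for all $i,z,a,b$.
- (B) Each agent's observation is Gaussian, with a nonsingular covariance that does not depend on the hypothesis. In this case we set $\kappa=1$.

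A *scheme* gives each hypothesis $b$ a nonempty agent set $\mathcal V(b)$, and gives each $i\in\mathcal V(b)$ a score $s_{ib}(z_i)$ that is integrable under every hypothesis. Define
$$S_b(z)=\frac1{|\mathcal V(b)|}\sum_{i\in\mathcal V(b)}s_{ib}(z_i),\qquad \widehat R(a,b)=\mathbb E_a[S_a-S_b].$$
The algorithm of [1] uses $s_{ib}=\log\mathrm{pz}_i(\cdot|b)$. Section IV shows that $\widehat R$ gives the rates produced by averaging.

**Definition 1** (Faithful scheme). For $\varepsilon\in(0,1)$, a scheme is *$\varepsilon$-faithful* if
$$|\widehat R(a,b)-R(a,b)|\le\varepsilon R(a,b)\qquad\text{for all }a,b\in\Theta.$$

The condition is two-sided because positive rates can be inflated at no cost by scaling all scores. A faithful scheme asymptotically reproduces the log-beliefs of the full network in every false hypothesis.

**Assignment size.** How small can the sets $\mathcal V(b)$ be in an $\varepsilon$-faithful scheme? The sum $\sum_b|\mathcal V(b)|$ is the number of consensus variables in the network.

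**Distributed inference.** Can such a scheme run on $\mathcal G$ without intermediate normalization?

Section III treats the first question without imposing connectivity. Section IV restores connectivity and treats the second.

## III. Sizing the agent sub-networks

### A. Sufficient assignment sizes

Throughout, $h=\lceil2\log_2m\rceil$, and $C,c>0$ denote absolute constants.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there is an $\varepsilon$-faithful scheme with*
$$|\mathcal V(b)|\le\min\{m-1,\,s\}\quad\text{for all }b,\qquad s=C\kappa\,\varepsilon^{-1}h^{12}\sqrt m .$$
*If $s<\min\{m,n\}$ and the agents observe independently, the scheme also satisfies*
$$\mathrm{Var}_a(S_a-S_b)\le 4h\kappa\,\varepsilon\,R(a,b)/\sqrt m. \tag{1}$$

For comparison, the average log-likelihood ratio of $s$ identical independent Gaussian agents has variance $2R(a,b)/s$. The bound (1) is within a factor $O(\kappa^2h^{13})$ of this value.

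**Theorem 2.** *Under Assumptions 1 and 2, suppose that for each agent $i$ the family $\{\mathrm{pz}_i(\cdot|a)\}_{a\in\Theta}$ contains at most two distinct laws. Then for every $\varepsilon\in(0,1)$ there is an $\varepsilon$-faithful scheme with $|\mathcal V(b)|\le C\kappa^2\varepsilon^{-2}h^{13}$ for all $b$.*

Both theorems are proved in Section VI.

### B. Necessary assignment sizes

**Theorem 3.** *Let $\kappa\ge4$ and $m\ge16\kappa\log\kappa$. There is a network of Bernoulli sensors satisfying Assumptions 1 and 2(A) in which, for every $\varepsilon\in(0,1)$, every $\varepsilon$-faithful scheme has*
$$\frac1m\sum_b|\mathcal V(b)|\ \ge\ c\,(1-\varepsilon)\min\Big\{m,\ \frac1\varepsilon\sqrt{\frac{\kappa m}{\log\kappa}}\Big\}.$$

*Proof.* Let $n$ be the largest power of two with $2n+1\le m$, so that $n\ge m/4$. Put $\alpha=1/\kappa$, $L=\log\kappa$ and $\tau=\sqrt{\kappa L/n}\le1/2$. We describe a hypothesis $\theta$ by its vector $\mu_\theta$ of success probabilities. Take

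- one *base* hypothesis $\alpha\mathbf 1$;
- $n$ *spike* hypotheses, each obtained by raising one coordinate of the base to $1/2$;
- $n$ *diffuse* hypotheses $\alpha(\mathbf 1+\tau\sigma)$, where $\sigma$ runs over the rows of an $n\times n$ Hadamard matrix.

Complete $\Theta$ with further distinct vectors in $[\alpha/2,1/2]^n$. All success probabilities $\mu$ lie in $[\alpha/2,1/2]$. Hence both assumptions hold, and $\mu(1-\mu)\ge\alpha/4$.

Fix distinct diffuse hypotheses $a,b$. The functions
$$f(\theta)=n\,\mathbb E_\theta[S_a-S_b],\qquad f^\circ(\theta)=n\big(R(\theta,b)-R(\theta,a)\big)$$
are affine in $\mu_\theta$. The slope $w$ of $f$ is supported on $\mathcal V(a)\cup\mathcal V(b)$. The slope of $f^\circ$ has entries $w_i^\circ=\operatorname{logit}\mu_{a,i}-\operatorname{logit}\mu_{b,i}$, so $|w_i^\circ|\le8\tau$.

Let $\theta$ be the base or a spike. Since KL divergence is at most $\chi^2$ divergence, the unraised coordinates contribute at most $4n\alpha\tau^2=4L$ to $nR(\theta,a)$. A raised coordinate contributes $-\frac12\log\big(4\mu_{a,i}(1-\mu_{a,i})\big)\le L/2$. The same bounds hold for $b$. As $f(\theta)=n(\widehat R(\theta,b)-\widehat R(\theta,a))$, faithfulness gives $|f(\theta)-f^\circ(\theta)|\le10\varepsilon L$. Comparing spike $i$ with the base, and using $1/2-\alpha\ge1/4$, we obtain
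$$|w_i|\le8\tau+80\varepsilon L. \tag{2}$$

The vectors $\mu_a$ and $\mu_b$ differ by $2\alpha\tau$ in exactly $n/2$ coordinates, and in these coordinates $|w_i^\circ|\ge2\tau$. Therefore
$$\langle w,\mu_a-\mu_b\rangle=n\big(\widehat R(a,b)+\widehat R(b,a)\big)\ge(1-\varepsilon)\langle w^\circ,\mu_a-\mu_b\rangle\ge2(1-\varepsilon)n\alpha\tau^2 .$$
Together with (2), this gives
$$|\mathcal V(a)|+|\mathcal V(b)|\ge\frac{(1-\varepsilon)n\tau}{8\tau+80\varepsilon L}\ge\frac{1-\varepsilon}{88}\min\Big\{n,\frac1\varepsilon\sqrt{\frac{\kappa n}{L}}\Big\}.$$
Summing over $n/2$ disjoint pairs of diffuse hypotheses proves the claim. □

For fixed $\kappa\ge4$ and $\varepsilon\le1/2$, the worst-case size under (A) is therefore $\min\{m,\sqrt m/\varepsilon\}$, up to powers of $\log m$. Taking $16\kappa\log\kappa=m$ gives a lower bound of order $m/\log m$, so Assumption 2 cannot simply be dropped from Theorem 1.

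## IV. Distributed consensus on calibrated scores

Agents can be added to $\mathcal V(b)$ without changing $S_b$: give them the zero score and rescale the other scores. Joining every member to one fixed member by a shortest path makes $\mathcal V(b)$ connected. For $n\ge2$, this multiplies its size by at most the diameter of $\mathcal G$.

Choose an irreducible doubly stochastic matrix $A(b)$ with positive diagonal on the resulting subgraph. The recursion below is the logarithmic form of the one in [1], with new scores.

> **Algorithm 1: Partial score averaging**
>
> **Input:** sets $\mathcal V(b)$, scores $s_{ib}$, matrices $A(b)$, finite initial values $q_{i,0}(b)$.
>
> 1. For $t=1,\dots,T$, each $b$ and each $i\in\mathcal V(b)$, set
> $$q_{i,t}(b)=\sum_{j\in\mathcal V(b)}A(b)_{ij}\,q_{j,t-1}(b)+s_{ib}(z_{i,t}).$$
> 2. Collect $q_{i(b),T}(b)$ from one representative $i(b)\in\mathcal V(b)$ for each $b$.
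>
> **Output:** $p_T(b)\propto\exp q_{i(b),T}(b)$.

**Proposition 1.** *If $a$ is true, then $T^{-1}\log\big(p_T(a)/p_T(b)\big)\to\widehat R(a,b)$ almost surely. For an $\varepsilon$-faithful scheme under Assumption 1, it follows that $p_T(a)\to1$ and $-T^{-1}\log p_T(b)\to\widehat R(a,b)$.*

*Proof.* By double stochasticity, the mean of $q_{i,t}(b)$ over $\mathcal V(b)$ increases by $S_b(z_t)$ at step $t$. By the strong law, it equals $T\,\mathbb E_aS_b+o(T)$ at time $T$. The powers of $A(b)$ converge geometrically to the averaging matrix. Hence each agent differs from the mean by $O(1+\max_{i,\,t\le T}|s_{ib}(z_{i,t})|)$, which is almost surely $o(T)$ by integrability. The last assertions follow because $\widehat R(a,b)>0$ for $b\ne a$. □

## V. Assignment and Estimation Examples

*Raw log-likelihoods can fail.* Let agent 1 observe Bernoulli$(1/2)$ under $a$ and Bernoulli$(1/4)$ under $b$. Let agent 2 observe one of four symbols uniformly under both. Take $\mathcal V(a)=\{1,2\}$, $\mathcal V(b)=\{1\}$ and log-likelihood scores. Then
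$$\widehat R(a,b)=-\tfrac12\log8+\tfrac12\log\tfrac{16}3<0,$$
so the beliefs concentrate on $b$ when $a$ is true. Thus inequality (19) of [1] does not follow from the assumptions listed there. This is why we allow calibrated scores.

*A shared set needs $m-1$ agents.* Take $m-1$ Bernoulli agents, a base hypothesis and $m-1$ spikes, as in Theorem 3 with $\kappa=4$. If $a$ and $b$ differ only at agent $i$, and $i\notin\mathcal V(a)\cup\mathcal V(b)$, then $\widehat R(a,b)=-\widehat R(b,a)$. The two rates cannot both be positive, so a set shared by all hypotheses must contain every agent. These sensors have two laws each. For that class, Theorem 2 is thus a polylogarithmic bound where shared selection admits only a linear one.

*Two-law sensors need a logarithm.* Let $\Theta=\{0,1\}^d$, and let agent $i$ observe a noisy copy of bit $i$. By the preceding argument, each edge of the cube in direction $i$ has an endpoint tracked by agent $i$. The average of $|\mathcal V(b)|$ is therefore at least $\frac12\log_2m$. This edge count is the one used for non-clashing teaching [15].

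## VI. Proof of the Upper Bounds

### A. Geometry of the observation models

We construct a Euclidean space $H=\bigoplus_iH_i$, with one *block* per agent, together with vectors $x_a,\ell_a\in H$ and numbers $F_a$. Each $w\in H$ also defines a statistic $w[z]$, linear in $w$, which is a sum of functions of those $z_i$ with $w_i\ne0$. These objects will satisfy
$$\mathbb E_a\,w[z]=\langle w,x_a\rangle,\qquad \|\ell_{a,i}-\ell_{b,i}\|\le\kappa\|x_{a,i}-x_{b,i}\|, \tag{3}$$
$$R(a,b)=F_a-F_b-\langle\ell_b,x_a-x_b\rangle\ge\tfrac12\|x_a-x_b\|^2. \tag{4}$$
For independent agents, they will also satisfy $\mathrm{Var}_a\,w[z]\le\|w\|^2/n$.

In case (A), let $\nu_i=\max_a\mathrm{pz}_i(\cdot|a)$ and work on $\{\nu_i>0\}$. Put $x_{a,i}=\mathrm{pz}_i(\cdot|a)/\nu_i\in[1/\kappa,1]$ and $\ell_{a,i}=\log x_{a,i}$. Let $H_i$ be the span of these functions, with inner product $\frac1n\int fg\,\nu_i$. Set $w[z]=\frac1n\sum_iw_i(z_i)$ and $F_a=\langle\ell_a,x_a\rangle$. The identities are immediate. The inequalities follow from three facts: $\mathrm{pz}_i\le\nu_i$; the logarithm is $\kappa$-Lipschitz on $[1/\kappa,1]$; and $u\log(u/v)-u+v\ge(u-v)^2/2$ on $(0,1]^2$.

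In case (B), whiten each observation. Let $x_{a,i}=\ell_{a,i}$ be its mean, and use the dot product divided by $n$. Then $w[z]=\langle w,z\rangle$ and $F_a=\|x_a\|^2/2$ have the stated properties.

By Assumption 1, the points $x_a$ are distinct. Given any vectors $w_a\in H$ and numbers $g_a$, define
$$S_a(z)=w_a[z]-\langle w_a+\ell_1,x_a\rangle+F_a+g_a .$$
This is a scheme in which $\mathcal V(a)$ is the set of nonzero blocks of $w_a$, or any single agent if $w_a=0$. By (3) and (4),
$$\widehat R(a,b)-R(a,b)=g_a-g_b-\langle w_b+\ell_1-\ell_b,\,x_a-x_b\rangle. \tag{5}$$
We need sparse vectors $w_a$ that make (5) small compared with $\|x_a-x_b\|^2$.

### B. Sparsifying one vector

**Lemma 1.** *Let $m^{-1/2}\le\eta\le1$. For every $u\in H$ there is a vector $\hat u$ with at most $72\log(2m)\sqrt m/\eta$ nonzero blocks such that, for all $a,b$,*
$$|\langle\hat u-u,x_a-x_b\rangle|\le\eta\|u\|\,\|x_a-x_b\|,\qquad\|\hat u\|^2\le4\max\{1,\eta n/\sqrt m\}\,\|u\|^2 .$$

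*Proof.* We may assume $\|u\|=1$. Let $P$ be the orthogonal projection onto the span of the differences $x_a-x_b$, and let $\Pi_i$ be the projection onto $H_i$. Put $\sigma_i^2=\operatorname{tr}(P\Pi_iP)$. Then $\sum_i\sigma_i^2\le m-1$, and every unit vector $y$ in the range of $P$ has $\|y_i\|\le\sigma_i$. With $L=6\log(2m)$, set
$$\pi_i=\min\Big\{1,\ \frac{L\|u_i\|\sigma_i}{\eta}+\frac{L\|u_i\|^2}{\eta^2}+\frac{\sqrt m}{\eta n}\Big\}.$$
Independently for each $i$, let $\hat u_i=u_i/\pi_i$ with probability $\pi_i$, and $\hat u_i=0$ otherwise.

For a unit vector $y$ as above, $\langle\hat u-u,y\rangle$ is a sum of independent centered terms, and the terms with $\pi_i=1$ vanish. Each remaining term is at most $\eta/L$ in absolute value, and their variances sum to at most $\eta^2/L$. By Bernstein's inequality, $|\langle\hat u-u,y\rangle|>\eta$ has probability at most $2e^{-3L/8}$. A union bound over the normalized differences gives failure probability below $1/4$.

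By Cauchy–Schwarz and $\eta^{-1}\le\sqrt m$, we have $\sum_i\pi_i\le3L\sqrt m/\eta$. Also $\mathbb E\|\hat u\|^2\le\max\{1,\eta n/\sqrt m\}$. By Markov's inequality, the support bound and the norm bound each fail with probability at most $1/4$. Some outcome therefore has all three properties. □

One could apply Lemma 1 to each $\ell_b-\ell_1$ and take $g=0$. The error (5) would then be at most $\eta\kappa\|x_b-x_1\|\|x_a-x_b\|$. This suffices when all distances are comparable, but not for nearby hypotheses far from $x_1$. The next lemma lets nearby hypotheses share their sampling errors.

### C. Smooth routing among hypotheses

A function from a metric space $M$ to $[0,1]$ is *$\gamma$-regular* if it is $\gamma$-Lipschitz and, when $M$ is Euclidean, has a $\gamma^2$-Lipschitz gradient. If $f$ is $\gamma$-regular, then so is $1-f$. The product of a $\gamma$-regular and a $\gamma'$-regular function is $(\gamma+\gamma')$-regular. We will also use that a nonnegative differentiable function has zero gradient wherever it vanishes.

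**Lemma 2.** *Let $X$ be a set of $m$ points in a metric space $(M,d)$, and let $B=480h^3$. There are an ordering $x_1,\dots,x_m$ of $X$ and functions $\omega_{jk}:M\to[0,1]$ for $j<k$, differentiable when $M$ is Euclidean, with the following properties. Write $d_{jk}=d(x_j,x_k)$.*

*(i) For any vectors $v_1,\dots,v_m$ and any $a$, we have $\sum_{j<k}\omega_{jk}(x_a)(v_k-v_j)=v_a-v_1$.*

*(ii) For each $a$, at most $h^2/2$ pairs have $\omega_{jk}(x_a)>0$. These pairs satisfy $k\le a$ and $d(x_a,x_k)\le2h\,d_{jk}$.*

*(iii) For each $j<k$ and $x,y\in X$, some $(B/d_{jk})$-regular function has the same values as $\omega_{jk}$ at $x$ and $y$. In the Euclidean case it also has the same gradients there.*

*Proof.* **The ordering.** Put $\delta_k(x)=\min_{j\le k}d(x,x_j)$. Call $k$ a *record* of $x$ if $k=1$ or $d(x,x_k)<\delta_{k-1}(x)$. Following [13], order $X$ uniformly at random.

For a fixed point of $X$, break ties in distance by a fixed rule. Its records are then among the left-to-right minima of a uniform permutation. These minima occur independently, with probabilities $1/k$, so their number $Z$ has $\mathbb E\,2^Z=m+1$. The probability that some point of $X$ has more than $h$ records is at most $m(m+1)2^{-h-1}<1$. Fix an ordering in which no point of $X$ does.

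**The functions.** For $k\ge2$, let $r_k=\delta_{k-1}(x_k)$ and $\rho_k=r_k/(8h)$. Define
$$K_k=\{x:\ d(x,x_k)\le(1-1/h)\,\delta_{k-1}(x)\},\qquad\beta_k(x)=\big(1-d(x,K_k)^2/\rho_k^2\big)_+^2 .$$
Set $\beta_1\equiv1$ and
$$\omega_{jk}=\beta_j\,\beta_k\prod_{j<l<k}(1-\beta_l).$$

Since $\delta_{k-1}$ is 1-Lipschitz, every $x\in K_k$ satisfies $r_k/2\le\delta_{k-1}(x)\le hr_k$. Hence $\delta_{k-1}(x)-d(x,x_k)\ge r_k/(2h)$ on $K_k$. A point with $\beta_k(x)>0$ lies within $\rho_k$ of $K_k$, so
$$\beta_k(x)>0\ \Longrightarrow\ k\text{ is a record of }x\ \text{ and }\ \delta_{k-1}(x)\le2hr_k. \tag{6}$$

The function $\beta_k$ is $(2/\rho_k)$-Lipschitz. In the Euclidean case, $K_k$ is an intersection of closed Apollonius balls and is therefore convex. The map $\zeta(x)=x-\operatorname{proj}_{K_k}x$ is then 1-Lipschitz, and
$$\nabla\beta_k=-4\rho_k^{-2}\big(1-\|\zeta\|^2/\rho_k^2\big)_+\,\zeta .$$
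The map $\zeta\mapsto(1-\|\zeta\|^2/\rho_k^2)_+\zeta$ is 2-Lipschitz. In both cases, $\beta_k$ is thus $(24h/r_k)$-regular.

**Properties (i) and (ii).** Form a random set containing each index $l$ independently with probability $\beta_l(x_a)$. It contains $1$ and $a$, and by (6) it contains no index above $a$. The probability that $j$ and $k$ are consecutive elements is $\omega_{jk}(x_a)$. Telescoping and taking expectations gives (i).

If $\omega_{jk}(x_a)>0$, then $j$ and $k$ are records of $x_a$, and $d(x_a,x_k)\le2hr_k\le2hd_{jk}$ by (6). This gives (ii).

**Property (iii).** We first show that, for $x\in X$ and $j<l\le k$,
$$\omega_{jl}(x)>0\ \text{ and }\ \beta_k(x)>0\ \Longrightarrow\ d_{jk}\le5\,\delta_{l-1}(x). \tag{7}$$
Since $j$ is a record, $\delta_j(x)=d(x,x_j)$. For $j<t<l$ we have $x\notin K_t$, so $\delta_t(x)\ge(1-1/h)\delta_{t-1}(x)$. Moreover $\delta_t(x)=\delta_{t-1}(x)$ unless $t$ is a record. As $(1-1/h)^h\ge1/4$, it follows that $d(x,x_j)\le4\delta_{l-1}(x)$. Since $k$ is a record, $d(x,x_k)\le\delta_{l-1}(x)$. This proves (7).

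Fix $j<k$, and call an index $t$ *wide* if $t=1$ or $r_t\ge d_{jk}/(10h)$. For wide $t$, the function $\beta_t$ is $(240h^2/d_{jk})$-regular. Two facts hold for every $x\in X$.

1. If $\omega_{jk}(x)>0$, then every $t\in[j,k]$ with $\beta_t(x)>0$ is wide. Indeed, for $t\ge2$, (7) and (6) give $d_{jk}\le5\delta_{k-1}(x)\le5\delta_{t-1}(x)\le10hr_t$.
2. If $\omega_{jk}(x)=0$ but $\beta_j(x)\beta_k(x)>0$, let $l$ be the least index in $(j,k)$ with $\beta_l(x)=1$. Then $\omega_{jl}(x)>0$, so $l$ is wide by (7) and (6).

If $\omega_{jk}$ vanishes at both $x$ and $y$, the zero function satisfies (iii). Otherwise, keep only those factors of $\omega_{jk}$ whose indices are named in facts 1 and 2 for $x$ or for $y$. There are at most $2h$ of them, they include $j$ and $k$, and all are wide. Their product is therefore $(B/d_{jk})$-regular.

At either point, if $\omega_{jk}>0$, then every omitted factor has value one and gradient zero. If $\omega_{jk}=0$, then a retained factor vanishes, so both products have value and gradient zero. This proves (iii). □

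### D. Proof of Theorem 1

Let $\eta=\varepsilon/(8\kappa h^3B^2)$. Choose the constant $C$ so that $s\ge36h^3\sqrt m/\eta$.

**The case $s\ge m$.** Fix $b$. Each block of $\ell_b-\ell_1$ determines a vector in $\mathbb R^{m-1}$, namely its inner products with $x_a-x_b$ for $a\ne b$. The sum of these $n$ vectors is a linear combination of at most $m-1$ of them. Let $w_b$ be the corresponding combination of blocks, and let $g_b=0$. Then (5) vanishes.

From now on $s<m$, so $\eta>m^{-1/2}$. Apply Lemma 2 to $X=\{x_a\}\subset H$, and relabel the hypotheses in its order.

**Construction.** For $a=1,\dots,m$ in turn, define
$$v_a=\ell_a+\sum_{j<k<a}e_{jk}(x_a)\,\nabla\omega_{jk}(x_a). \tag{8}$$
Then, for each $j<a$, put $u_{ja}=v_a-v_j$, take $\hat u_{ja}$ from Lemma 1, and define the affine error
$$e_{ja}(x)=\langle\hat u_{ja}-u_{ja},\,x-x_a\rangle .$$
Each step uses only objects already defined. The sum in (8) may be extended to all pairs $j<k$, because $e_{ja}(x_a)=0$ and $\nabla\omega_{jk}(x_a)=0$ for $k>a$. Finally, set
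$$w_a=\sum_{j<k}\omega_{jk}(x_a)\,\hat u_{jk},\qquad g_a=\sum_{j<k}\omega_{jk}(x_a)\,e_{jk}(x_a). \tag{9}$$
By Lemma 1, Lemma 2(ii) and $\log(2m)\le h$, each $w_a$ has at most $s$ nonzero blocks.

The correction in (8) has the following purpose. Gluing the errors $e_{jk}$ with the weights $\omega_{jk}$ creates dense gradient terms. We add these terms to the vectors that have yet to be sparsified, and now show that they do not accumulate.

**The corrections remain small.** We prove by induction on $a$ that
$$\|v_a-v_b\|\le2\kappa\|x_a-x_b\|\qquad\text{for all }b<a. \tag{10}$$
Consider a pair $j<k$ for which (10) is already known. Drop the subscripts from $\omega_{jk}$, $e_{jk}$ and $d_{jk}$. By Lemma 1, Lemma 2(ii) and $e(x_k)=0$, all $x,y\in X$ satisfy
$$|e(x)-e(y)|\le2\kappa\eta d\,\|x-y\|,\qquad\omega(y)>0\ \Rightarrow\ |e(y)|\le4\kappa\eta h\,d^2. \tag{11}$$
If $\omega(y)>0$, then (11) and Lemma 2(iii) give
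$$\begin{aligned}\|e(x)\nabla\omega(x)-e(y)\nabla\omega(y)\|&\le|e(x)-e(y)|\,\|\nabla\omega(x)\|+|e(y)|\,\|\nabla\omega(x)-\nabla\omega(y)\|\\&\le6\kappa\eta hB^2\|x-y\|.\end{aligned}$$
By symmetry, the final bound also holds if $\omega(x)>0$. If $\omega(x)=\omega(y)=0$, the left side is zero.

Write both $v_a$ and $v_b$ as sums over the pairs $j<k<a$. At most $h^2$ pairs contribute, so (3) gives
$$\|v_a-v_b\|\le\kappa\,(1+6\eta h^3B^2)\,\|x_a-x_b\|\le2\kappa\|x_a-x_b\|.$$
This proves (10). Hence (11) holds for every pair.

**Faithfulness.** By Lemma 2(i), (8) and $v_1=\ell_1$,
$$w_b+\ell_1-\ell_b=\sum_{j<k}\Big[\omega_{jk}(x_b)(\hat u_{jk}-u_{jk})+e_{jk}(x_b)\nabla\omega_{jk}(x_b)\Big].$$
Put $x=x_a$ and $y=x_b$. Substituting into (5) shows that $\widehat R(a,b)-R(a,b)$ is the sum, over all pairs, of
$$Q=\big(\omega(x)-\omega(y)\big)\big(e(x)-e(y)\big)+e(y)\big(\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle\big).$$
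By Lemma 2(iii), the last parenthesis is at most $B^2\|x-y\|^2/(2d^2)$ in absolute value. There are three cases.

- If $\omega(y)>0$, then (11) gives $|Q|\le(2B+2hB^2)\kappa\eta\|x-y\|^2$.
- If $\omega(y)=0<\omega(x)$, then $Q=\omega(x)e(x)$ and $\omega(x)\le B^2\|x-y\|^2/(2d^2)$. By (11), $|Q|\le2hB^2\kappa\eta\|x-y\|^2$.
- If $\omega(x)=\omega(y)=0$, then $Q=0$.

At most $h^2$ terms are nonzero, so (4) yields
$$|\widehat R(a,b)-R(a,b)|\le4h^3B^2\kappa\eta\,\|x_a-x_b\|^2\le\varepsilon R(a,b).$$

**Variance.** If also $s<n$, then $\eta n\ge\sqrt m$. Lemma 1 and (10) give $\|\hat u_{jk}\|\le4\kappa d_{jk}(\eta n/\sqrt m)^{1/2}$. By (9) and Lemma 2,
$$\|w_a-w_b\|\le4\kappa h^2B\,(\eta n/\sqrt m)^{1/2}\,\|x_a-x_b\| .$$
For independent agents, it follows that
$$\mathrm{Var}_a(S_a-S_b)\le\|w_a-w_b\|^2/n\le32\kappa^2h^4B^2\eta\,R(a,b)/\sqrt m,$$
which is (1). □

### E. Proof of Theorem 2

As $a$ varies, the block $x_{a,i}$ takes at most two values. Let $c_i$ be their squared distance, or zero if there is only one value. Then
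$$D(a,b)=\|x_a-x_b\|^2=\sum_ic_i\,\mathbf 1[x_{a,i}\ne x_{b,i}]$$
is itself a metric on $\Theta$. Apply Lemma 2 to $(\Theta,D)$, relabel in its order, and set $\eta=\varepsilon/(2\kappa h^2B)$.

For $j<k$, let $u_{jk}=\ell_k-\ell_j$. Draw $N=\lceil2\eta^{-2}\log(4m)\rceil$ agents independently from those with $x_{j,i}\ne x_{k,i}$, choosing $i$ with probability $c_i/D(j,k)$. Let $\hat u_{jk}$ be the average, over the draws, of the single-block vectors $(D(j,k)/c_i)\,u_{jk,i}$. Its expectation is $u_{jk}$.

By (3), $|\langle u_{jk,i},x_{a,i}-x_{1,i}\rangle|\le\kappa c_i$ for every $a$. Hoeffding's inequality and a union bound over $a$ therefore give an outcome in which
$$e_{jk}(a):=\langle\hat u_{jk}-u_{jk},\,x_a-x_1\rangle\quad\text{satisfies}\quad|e_{jk}(a)|\le\eta\kappa D(j,k)\ \text{ for all }a.$$

Set $w_a=\sum\omega_{jk}(a)\hat u_{jk}$ and $g_a=\sum\omega_{jk}(a)e_{jk}(a)$. By Lemma 2(i), equation (5) becomes
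$$\widehat R(a,b)-R(a,b)=\sum_{j<k}\big(\omega_{jk}(a)-\omega_{jk}(b)\big)\,e_{jk}(a).$$
By Lemma 2(ii), Lemma 2(iii) and (4), its absolute value is at most $h^2B\eta\kappa D(a,b)\le\varepsilon R(a,b)$. Each $w_a$ has at most $h^2N/2=O(\kappa^2\varepsilon^{-2}h^{13})$ nonzero blocks. □

## VII. Conclusion

Consider known observation models, a fixed likelihood-ratio bound $\kappa\ge4$, a fixed accuracy and a complete communication graph. In the worst case, reproducing all learning rates by averaging then takes $m^{3/2}$ consensus variables, up to logarithmic factors. A shared sensor set can require $m(m-1)$. For two-law sensors, the count falls to $m$ times a power of $\log m$.

The upper bounds are asymptotic, and their constants give no saving at the scale of the experiments in [1]. They control the number of agents per hypothesis, and hence the total number of variables, but not the load of each individual agent. The sharp logarithmic factors remain open. So does the dependence on $\kappa$, which lies between $\sqrt{\kappa/\log\kappa}$ and $\kappa$.
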